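# The Exact Gain Constant of Synthesizing Control for Control-Affine Systems with Several Inputs

Claude

*Autonomous unpublished manuscript*

The transfer of a control-affine system with independent inputs and controllable linearization from an equilibrium to a nearby state in unit time is considered. The feedback must be bounded, and the fundamental matrix of the linearized closed loop must tend to zero. A lower bound is proved for the upper limit of $(1-t)$ times the trace norm of the gain along the transfer trajectory. The bound is an explicit function of the Lie bracket ranks at the target. It is best possible when there are at least two inputs or exactly two states. In the remaining case two-sided estimates are obtained. An interorbital flight serves as an example.

## 1. Introduction

A nonlinear system with controllable linearization can be transferred from its equilibrium to any nearby state [2]. Kvitko, Firyulina and Eremin [1] carry out this transfer with a synthesizing, that is, feedback, control. They stretch the time interval to a half-line and make the fundamental matrix of an auxiliary linear system decay. In dimension $n$ their gain is $O((1-t)^{-n})$. The same power occurs in prescribed-time stabilization [3, 4].

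The known lower bounds are far from this. Shakouri [4] proved that the gain must be singular. Abdel Aal, Chen, Viola and Chen [5] showed that a bound on the closed-loop coefficients permits exact arrival if and only if its integral diverges, provided that the whole vector field can be assigned. They note that the problem for a fixed plant is open, even for a chain of integrators.

The goal of this paper is to find how far the gain in [1] can be reduced, including the constant factor. We study the system

$$\dot x=f(x,u)=f_0(x)+\sum_{a=1}^r u_af_a(x),\qquad x\in R^n,\quad 1\le r<n,\quad t\in[0,1].\tag{1.1}$$

Put $B(x)=(f_1(x),\dots,f_r(x))$, $B=B(0)$ and $A=\frac{\partial f_0}{\partial x}(0)$. We assume that

$$f_0,\dots,f_r\in C^n(R^n;R^n),\qquad f_0(0)=0,\tag{1.2}$$

$$\operatorname{rank}B=r,\qquad \operatorname{rank}(B,AB,\dots,A^{n-1}B)=n.\tag{1.3}$$

**Problem:** Given $\bar x$ and $N>0$, find a function $u(t,x)$ on $[0,1)\times R^n$, continuous together with $\partial u/\partial x$, such that $\|u\|<N$ and the following hold.

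1. The closed-loop solution with $x(0)=0$ tends to $\bar x$ as $t\to1$, and $u(t,x(t))$ extends continuously to $[0,1]$.
2. Along this solution the fundamental matrix $\partial x(t)/\partial x(0)$ tends to zero as $t\to1$.

The second requirement is the property which the Lemma of [1] provides for its auxiliary system. The *gain constant* of a solution of the Problem is

$$g=\limsup_{t\to1}\,(1-t)\,\|B(x(t))K(t)\|_*,\qquad K(t)=\frac{\partial u}{\partial x}(t,x(t)).\tag{1.4}$$

Here $\|\cdot\|_*$ is the trace norm, the sum of the singular values. For one input it is the product of the Euclidean norms of $B$ and $K$. Let $g_*(\bar x)$ be the infimum of $g$ over all solutions.

Let $E_j$ be the span of the Lie brackets

$$f_{a_l\dots a_0}(\bar x)=[f_{a_l},[\dots,[f_{a_1},f_{a_0}]\dots]](\bar x),\qquad 0\le l\le j,\quad 1\le a_0\le r,\quad 0\le a_1,\dots,a_l\le r.$$

For small $\bar x$, condition (1.3) gives $\dim E_0=r$ and $E_{n-1}=R^n$. Put $m=n-r$. Define the *weights* $w_1\le\dots\le w_m$ by listing each $j\ge1$ exactly $\dim E_j-\dim E_{j-1}$ times, and set

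$$R(\rho)=\prod_{i=1}^m\frac{\rho}{\rho-w_i},\qquad \Gamma(w)=\min_{\rho>w_m}\rho\,\bigl(1+R(\rho)\bigr).\tag{1.5}$$

**Theorem.** Let (1.2) and (1.3) hold. There is $\varepsilon>0$ such that the following statements are true for $\|\bar x\|<\varepsilon$.

(a) Every solution of the Problem has $g\ge\Gamma(w)$.

(b) If $r\ge2$, then
$$g_*(\bar x)=\Gamma(w).$$
The infimum is approached by controls which also transfer a neighborhood of the origin to $\bar x$ and satisfy $\|\partial u/\partial x\|\le \mathrm{const}/(1-t)$ for all $x$.

(c) If $r=1$, then
$$g_*(\bar x)\le\Gamma_n^+=\min_{q>1}\frac{(n-1)q+q^2+\dots+q^n}{q-1}.$$
In particular, $g_*(\bar x)=\Gamma(1)=3+2\sqrt2$ for $n=2$.

For $r=1$ and $n\ge3$ we do not determine the exact value.

The main idea of the lower bound is that a feedback of small gain can remove an error in an unactuated direction only after amplifying it. The amplification must then be undone, so it is paid for twice. For the upper bound we construct $n$ almost orthogonal solutions which are amplified in turn. A slow rotation in the plane of two inputs keeps them from disturbing each other.

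Several tools have well-known predecessors. Subspaces like $E_j$ govern the cost of fast open-loop controls [6]. Volume estimates through exterior powers are classical [7]. Lemma 1 is a scaled version of the existence of nonsingular controls [8, 9]. The effect of exponentially small couplings over geometrically growing intervals goes back to Perron [10]. Constants of the same form as ours occur in search and latency problems [11, 12].

## 2. Auxiliary system construction

We call a solution $x(t),u(t)$ of (1.1) near $t=1$ a *nominal pair* if $u$ is continuous, $\|u\|\le N$ and $x(1)=\bar x$. Its variational system is

$$\dot\xi=A(t)\xi+B(x(t))d,\qquad A(t)=\frac{\partial f}{\partial x}(x(t),u(t)).\tag{2.1}$$

Let $\dot Z=-ZA(t)$, $Z(1)=I$. Then $y=Z\xi$ satisfies $\dot y=G(t)d$, where $G=ZB(x(t))$.

Choose orthonormal coordinates in which each $E_j$ is spanned by the first $\dim E_j$ coordinate vectors. Write $y=(p,z)$ with $p\in R^r$, $z\in R^m$. The coordinates of $p$ have weight $0$, and $z_i$ has weight $w_i$. We denote the coordinate vector of $z_i$ in $R^n$ by $e_i$.

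Split $G$ into blocks $G_p,G_z$. The block $G_p(1)$ is invertible. Near $t=1$ we put

$$t=1-e^{-\tau},\qquad v=e^{-\tau}G_pd,\qquad H=G_zG_p^{-1}.$$

The change of time is the one used in [1]. With primes denoting $d/d\tau$, we get

$$p'=v,\qquad z'=H(\tau)v,\qquad \tau\ge\tau_0.\tag{2.2}$$

Continuous feedbacks $d=K(t)\xi$ correspond one-to-one to continuous feedbacks $v=M(\tau)y$. The closed loop is

$$y'=Ly,\qquad L=\begin{pmatrix}M\\HM\end{pmatrix}=(1-t)\,ZB(x(t))KZ^{-1}.\tag{2.3}$$

We denote its fundamental matrix by $Y$. Since $Z\to I$, we have $g=\limsup\|L\|_*$, and the second requirement of the Problem means $Y\to0$. Neither depends on the feedback on an initial interval, so it suffices to construct $M$ for large $\tau$.

Below, $c$ denotes various positive constants.

## 3. Evaluation of the coefficients

Put $s=1-t$, $U(s)=u(1-s)$ and $U_0\equiv1$. With the convention $[X,X_1]=\frac{\partial X_1}{\partial x}X-\frac{\partial X}{\partial x}X_1$, every $C^1$ vector field $X$ satisfies

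$$\frac d{dt}\bigl(ZX(x(t))\bigr)=\sum_{a=0}^rU_a\,Z[f_a,X](x(t)).$$

Start with $X=f_{a_0}$, integrate from $t=1$, and repeat. In a row of weight $j$ the terms with fewer than $j$ integrations vanish, because they belong to $E_{j-1}$. Therefore

$$G(1-s)=P[U](s)+D(s)O(s),\qquad D(s)=\operatorname{diag}(1,\dots,1,s^{w_1},\dots,s^{w_m}),\tag{3.1}$$

uniformly over nominal pairs. The entry of $P[U](s)$ in column $a_0$ and in the row of a coordinate vector $e$ of weight $j$ is

$$(-1)^j\sum_{a_1,\dots,a_j}\langle e,f_{a_j\dots a_0}(\bar x)\rangle\int_{0<s_j<\dots<s_1<s}U_{a_1}(s_1)\cdots U_{a_j}(s_j)\,ds_1\dots ds_j.$$

In particular, the rows of $H$ satisfy

$$\|H_i(\tau)\|\le ce^{-w_i\tau}.\tag{3.2}$$

**Remark 1.** Let $r=1$, let $\bar x$ be small, and let $u=0$ near $t=1$. Then only the vectors $\operatorname{ad}_{f_0}^jf_1(\bar x)$ enter the expansion, and those with $j<n$ form a basis. In orthonormal coordinates adapted to this basis the same computation gives

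$$H_j(\tau)=e^{-j\tau}(h_j+o(1)),\qquad h_j\ne0,\quad j=1,\dots,n-1.\tag{3.3}$$

## 4. Auxiliary lemmas

We first show that small oscillations of the nominal control make all the weights usable. Put $\ell(T)=\log\log T$.

**Lemma 1.** For every $s_0>0$ there is a continuous $U$ with $\|U\|<N/2$, vanishing at $s=0$ and for $s\ge s_0$, such that (2.2) has the following property.

**(E)** For every large $T$ and every $i$, some continuous control $v$ supported in $[T,T+\ell(T)]$, with $\|v\|\le\ell(T)$, produces the increment $e^{-w_iT}e_i$ of $y$.

*Proof.* Fix $0<\delta\le N/2$. Consider continuous functions $U$ with compact support in $(0,1)$ and $\|U\|<\delta$. Let $S(U)$ be the span of the columns of all $P[U](s)$, $0<s<1$. Choose $U$ with the largest $\dim S(U)$. We claim that $S(U)=R^n$.

Suppose that $0\ne\psi\perp S(U)$. For any $V$ in the same class and large $\lambda$, the function $U_\lambda(s)=U(\lambda s)+V(s)$ is also in the class. By homogeneity,

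$$D(\lambda)P[U_\lambda](s)=P[U](\lambda s),\qquad s<1/\lambda.$$

Hence $D(\lambda)S(U_\lambda)\supset S(U)$, and maximality gives equality. Thus $\psi^TD(\lambda)P[U_\lambda]\equiv0$ on $(0,1)$.

Let $\psi_j$ be the nonzero component of $\psi$ of highest weight $j$. Dividing by $\lambda^j$ and letting $\lambda\to\infty$, we get $\psi_j^TP[V]\equiv0$. By approximation in $L^1$ this also holds for step functions with $\|V\|<\delta$.

Let $V$ take values $u^1,\dots,u^j$ on consecutive intervals of small lengths $\lambda_1,\dots,\lambda_j$ starting at $0$. At $s=\sum\lambda_l$ the identity is polynomial in these lengths. The coefficient of $\lambda_1\cdots\lambda_j$ gives

$$\langle\psi_j,[f(\cdot,u^1),[\dots,[f(\cdot,u^j),f_{a_0}]\dots]](\bar x)\rangle=0.$$

This expression is affine in each $u^l$, so $\psi_j$ is orthogonal to all $f_{a_j\dots a_0}(\bar x)$. It is also orthogonal to $E_{j-1}$, where $E_{-1}=0$. Hence $\psi_j\perp E_j$, which contradicts $0\ne\psi_j\in E_j$. The claim is proved.

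Write $P=P[U]$. There is a continuous $\varphi\ge0$ with compact support in $(0,1)$ for which $W=\int_0^1\varphi PP^T\,ds/s$ is invertible. Take $\Lambda$ so that $U$ and $\varphi$ are supported in $(e^{-\Lambda},1)$.

Call a $\tau$-interval $[S,S+\Lambda]$ a *block* if the nominal control at $t=1-e^{-S}s$ equals $U(s)$ for $e^{-\Lambda}\le s\le1$. By (3.1), whatever the nominal control is afterwards, the variation $(1-t)d=\varphi(s)P(s)^T\zeta$ produces the increment

$$D(e^{-S})\bigl(W+O(e^{-\Lambda}+e^{-S})\bigr)\zeta.$$

Fix $\Lambda$ large. Then in every late enough block the increment $e^{-w_iS}e_i$ is produced by a continuous $v$ with $\|v\|\le c_\delta$.

Now concatenate blocks in stages, using $\delta=N/(2k)$ at stage $k$. Let $\Lambda_k,c_k$ be the largest constants of the first $k$ stages. Begin stage $k$ so late that its blocks are late enough and that $\ell(T)\ge\max(2\Lambda_k,c_ke^{n\Lambda_k})$ whenever $T+\ell(T)$ lies beyond its beginning. Before the first stage use the zero control.

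If $T$ is large and $T+\ell(T)$ lies in stage $k$, then $[T,T+\ell(T)]$ contains a block with $S\le T+\Lambda_k$. Multiplying its control by $e^{w_i(S-T)}$ gives (E). ∎

The next lemma is the lower bound. It holds even for the mean gain.

**Lemma 2.** Let (3.2) hold. Suppose that a continuous feedback gives $Y\to0$, and put
$$C=\limsup_{T\to\infty}\frac1T\int_{\tau_0}^T\|L\|_*\,d\tau.$$
Then $C\ge\Gamma(w)$. If, moreover, all $w_i=1$ and $Y=O(e^{-\tau})$, then $C\ge r+2(m+1)^{m+1}/m^m$.

*Proof.* Assume $C<\infty$. We have $Y=O(e^{-\gamma\tau})$ with $\gamma=0$ for the first assertion and $\gamma=1$ for the second. Define the accumulated amplification

$$J(T)=\frac12\int_{\tau_0}^T(\|L\|_*+\operatorname{tr}L)\,d\tau,\qquad \rho=\limsup_{T\to\infty}\frac{J(T)}T\in[0,C].$$

Liouville's formula reads

$$-\log|\det Y(T)|=\int_{\tau_0}^T\|L\|_*\,d\tau-2J(T)+O(1).\tag{4.1}$$

The logarithmic derivative of the volume spanned by any independent solutions is $\operatorname{tr}(\Pi L)$, where $\Pi$ is the orthogonal projector onto their span. Since $2\Pi-I$ is orthogonal,

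$$\operatorname{tr}(\Pi L)=\tfrac12\bigl(\operatorname{tr}((2\Pi-I)L)+\operatorname{tr}L\bigr)\le J'.$$

Thus for $\sigma\ge\tau$ every exterior power of $Y(\sigma)Y(\tau)^{-1}$ has norm at most $e^{J(\sigma)-J(\tau)}$.

It follows that, for unit rows $a_1,\dots,a_n$ and times $T=t_1\le\dots\le t_n$,

$$|\det(a_1Y(t_1),\dots,a_nY(t_n))|\le e^{J(t_n)-J(T)}|\det Y(T)|.\tag{4.2}$$

Indeed, put $\Omega_j=\bigwedge_{l\ge j}a_lY(t_l)Y(t_j)^{-1}$. This form is the exterior product of $a_j$ with the image of $\Omega_{j+1}$ under an exterior power of $Y(t_{j+1})Y(t_j)^{-1}$. Hence $\|\Omega_j\|\le e^{J(t_{j+1})-J(t_j)}\|\Omega_{j+1}\|$, and $\|\Omega_n\|=1$.

Fix $0<\eta<1/2$ and $T$. We select times $T=\sigma_0\le\sigma_1\le\dots\le\sigma_m$, distinct indices $i_1,\dots,i_m$ and unit rows $a_1,\dots,a_m$ one at a time. After $k$ selections, let $F_k(\tau)$ be the determinant with the following rows:

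- the first $r$ rows are those of $Y(T)$;
- row $r+i_l$ is $a_lY(\sigma_l)$ for $l\le k$;
- the remaining rows are those of $Y(\tau)$.

If $k<m$, then $F_k(\tau)\to0$, so $|F_k(\sigma_k)|\le\int_{\sigma_k}^\infty|F_k'|\,d\tau$. By (2.3) and (3.2), the derivative of row $r+i$ of $Y$ equals $aY$ times a factor not exceeding $ce^{-w_i\tau}\|L\|_*$, for some unit row $a$. Also $\int^\infty e^{-\eta\tau}\|L\|_*\,d\tau<\infty$. Differentiating $F_k$ row by row, we therefore find $i_{k+1}$, $a_{k+1}$ and $\sigma_{k+1}\ge\sigma_k$ with

$$|F_k(\sigma_k)|\le c_\eta\, e^{-(w_{i_{k+1}}-\eta)\sigma_{k+1}}|F_{k+1}(\sigma_{k+1})|,$$

where $c_\eta$ does not depend on $T$.

Multiply these inequalities, starting from $F_0(T)=\det Y(T)$. Estimating $F_k(\sigma_k)$ by (4.2) gives

$$\sum_{l\le k}(w_{i_l}-\eta)\sigma_l\le J(\sigma_k)-J(T)+O(1),\qquad k=1,\dots,m.\tag{4.3}$$

Estimating $F_m$ by the product of the norms of its rows and using (4.1) gives

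$$2J(T)+r\gamma T+\sum_{l\le m}(w_{i_l}+\gamma-\eta)\sigma_l\le\int_{\tau_0}^T\|L\|_*\,d\tau+O(1).\tag{4.4}$$

Let $T\to\infty$ along a sequence with $J(T)/T\to\rho$. By (4.4), $\sigma_l/T\le2C+o(1)$. Pass to a subsequence on which the indices are fixed and these ratios converge. Then let $\eta\to0$ in the same way. We obtain an ordering of the indices and numbers $\theta_l\ge1$ with

$$\Sigma_k:=\rho+\sum_{l\le k}w_{i_l}\theta_l\le\rho\theta_k\quad(1\le k\le m),\qquad C\ge\rho+\Sigma_m+\gamma\Bigl(r+\sum_l\theta_l\Bigr).\tag{4.5}$$

The first inequality forces $\Sigma_0=\rho>0$ and $\Sigma_{k-1}\le(\rho-w_{i_k})\theta_k$. Hence $\rho>w_m$ and

$$\Sigma_k=\Sigma_{k-1}+w_{i_k}\theta_k\ge\frac{\rho}{\rho-w_{i_k}}\Sigma_{k-1}.$$

So $\Sigma_m\ge\rho R(\rho)$ for every ordering, and $C\ge\Gamma(w)$.

If $\gamma=1$ and all $w_i=1$, then $\sum\theta_l=\Sigma_m-\rho$. In this case (4.5) gives $C\ge r+2\rho^{m+1}/(\rho-1)^m$. The right-hand side is least at $\rho=m+1$. ∎

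We turn to the construction which matches this bound.

**Lemma 3.** Let $r\ge2$, and let (3.2) and (E) hold. Suppose that $\gamma>0$, $q>1$, $\beta_i>w_i+\gamma$ and

$$C+\gamma>\beta_i(1+q)\ \text{ for all } i,\qquad \prod_{i=1}^m\frac{C-\gamma}{C+\gamma-\beta_i(1+q)}=q.\tag{4.6}$$

Put $\beta=\max\beta_i$. Then for every $\eta>0$ there is a continuous feedback with

$$\limsup\|L\|_*\le C+(r-1)\gamma+\eta,\qquad Y=O(e^{-\gamma\tau}),\qquad Y^{-1}=O(e^{\beta q^2\tau}).$$

*Proof.* We construct the columns of $Y$ and recover the feedback from them. Note that $C>2w_m+\gamma$.

*Step 1: the amplitudes.* Extend $\beta_i$ and $e_i$ periodically in $i$, with period $m$. Put $T_0=1$ and

$$T_{k+1}=\frac{C-\gamma}{C+\gamma-\beta_{k+1}(1+q)}\,T_k,\qquad \varepsilon_k=e^{-\beta_kT_k}.$$

The sequence $T_k$ increases and $T_{k+m}=qT_k$. We use only large $k$. Define

$$b_k(\tau)=e^{-\gamma T_k-C\phi_k(\tau-T_k)},\qquad 
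\phi_k(\sigma)=\begin{cases}|\sigma|,&|\sigma|\ge\sqrt{T_k},\\[2pt] \dfrac{\sigma^2+T_k}{2\sqrt{T_k}},&|\sigma|\le\sqrt{T_k}.\end{cases}$$

This is a $C^1$ function, increasing before $T_k$ and decreasing after it. It satisfies $|b_k'|\le Cb_k$ and $b_k\le e^{-\gamma\tau}$. The definition of $T_{k+1}$ gives

$$b_kb_{k+1}\le\varepsilon_{k+1}\varepsilon_{k+m+1}\quad\text{on }[T_k,T_{k+1}],\tag{4.7}$$

with equality on the middle part $[T_k+\sqrt{T_k},\,T_{k+1}-\sqrt{T_{k+1}}]$.

Take smooth cutoffs $0\le\chi_k\le1$ with uniformly bounded derivatives, supported in $(T_{k-1},T_{k+1})$ and equal to $1$ on $[T_{k-1}+1,T_{k+1}-1]$. For $0<\omega<1$ introduce the unit vectors of the $p$-space

$$\nu=(\cos\omega\tau,\sin\omega\tau,0,\dots,0),\qquad \nu^\perp=(-\sin\omega\tau,\cos\omega\tau,0,\dots,0).$$

*Step 2: the choice of $\omega$.* Let $Q_{ki}=\max_\tau b_ke^{-w_i\tau}$. The maximum is attained at $\tau_{ki}=T_k-w_i\sqrt{T_k}/C$. For $|\tau-T_k|\le\sqrt{T_k}$ we have

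$$b_ke^{-w_i\tau}=Q_{ki}\exp\Bigl(-\frac{C(\tau-\tau_{ki})^2}{2\sqrt{T_k}}\Bigr).\tag{4.8}$$

Outside this interval the function falls off exponentially, at rate at least $C-w_i$. So its squared $L^2$ norm is $O(T_k^{1/4}Q_{ki}^2)$.

The control $(\chi_kb_k\nu)'$ changes $z_i$ by $I_{ki}(\omega)=\int H_i(\chi_kb_k\nu)'\,d\tau$. This is a combination, with bounded coefficients, of the sine and cosine transforms at $\omega$ of the functions $H_{ia}(\chi_kb_k)'$ and $H_{ia}\chi_kb_k$, $a=1,2$. By (3.2) and Plancherel's theorem,

$$\int_0^1\sum_{k,i}\frac{|I_{ki}(\omega)|^2}{T_k^{1/3}Q_{ki}^2}\,d\omega\le c\sum_kT_k^{-1/12}<\infty.$$

We can therefore fix $\omega<\eta/2$ with $I_{ki}=O(T_k^{1/6}Q_{ki})$.

*Step 3: exact arcs.* We construct a solution $y_k$ of (2.2) on $[T_{k-1},T_{k+1}]$ which goes from $\varepsilon_ke_k$ to $-\varepsilon_{k+m+1}e_{k+1}$.

We have $Q_{ki}\ge\exp(-(w_i+\gamma)T_k-C\sqrt{T_k}/2)\ge e^{-\beta_iT_k}$. So the control $(\chi_kb_k\nu)'$ misses the required increment of $z_i$ by $O(T_k^{1/6}Q_{ki})$. Its increment of $p$ is zero, as required.

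Write $\ell=\ell(T_k)$. The interval $|\tau-\tau_{ki}|\le T_k^{1/4}$ lies before $T_k$ and contains at least $T_k^{1/4}/\ell$ disjoint intervals $[S,S+\ell]$. Divide the discrepancy equally among them and remove each share by (E).

By (4.8), $Q_{ki}\le cb_k(S)e^{-w_iS}$. Hence the added control is $O(\ell^2T_k^{-1/12}b_k(S))$. On $[S,S+\ell]$ the function $b_k$ changes by a factor of at most $(\log T_k)^C$. Thus the added control and the change of $p$ which it causes are both $o(b_k)$, and both vanish outside these intervals. Doing this for every $i$ gives $y_k$.

The whole control of $y_k$ is $O(b_k)$, and $H=O(e^{-\tau})$. Integrate $z'$ from the left end of the arc when $\tau$ precedes its peak, and from the right end otherwise. By the monotonicity of the amplitudes we obtain, uniformly on $[T_k,T_{k+1}]$,

$$\begin{aligned}
y_k&=\chi_kb_k\nu-\varepsilon_{k+m+1}e_{k+1}+o(b_k),\\
y_{k+1}&=\chi_{k+1}b_{k+1}\nu+\varepsilon_{k+1}e_{k+1}+o(b_{k+1}),\\
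y_j'&=(\chi_jb_j)'\nu+\omega\chi_jb_j\nu^\perp+o(b_j),\qquad j=k,\,k+1.
\end{aligned}\tag{4.9}$$

*Step 4: the fundamental matrix.* Join the arcs $y_k,-y_{k+m+1},y_{k+2m+2},\dots$, using the zero control between them. This gives $m+1$ solutions of (2.2) with continuous controls, one for each residue of $k$ modulo $m+1$. On $[T_k,T_{k+1}]$ two of them are $\pm y_k$ and $\pm y_{k+1}$. The others rest at $\pm\varepsilon_je_j$, $k+2\le j\le k+m$.

Add $r-1$ further solutions. For these, $p$ is $e^{-\gamma\tau}$ times $\nu^\perp$ or times one of the last $r-2$ coordinate vectors of $R^r$, and $z=-\int_\tau^\infty Hp'\,d\sigma=o(e^{-\gamma\tau})$. Let $Y$ consist of all $n$ solutions.

On the middle part of $[T_k,T_{k+1}]$, (4.7) lets us write

$$b_{k+1}/\varepsilon_{k+1}=\varepsilon_{k+m+1}/b_k=\tan\alpha,\qquad 0<\alpha<\pi/2.$$

Up to $o(1)$, formulas (4.9) become

$$\frac{y_k}{\|y_k\|}=\nu\cos\alpha-e_{k+1}\sin\alpha,\qquad \frac{y_k'}{\|y_k\|}=(-C\nu+\omega\nu^\perp)\cos\alpha,$$

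$$\frac{y_{k+1}}{\|y_{k+1}\|}=\nu\sin\alpha+e_{k+1}\cos\alpha,\qquad \frac{y_{k+1}'}{\|y_{k+1}\|}=(C\nu+\omega\nu^\perp)\sin\alpha.$$

The two directions on the left are orthogonal. The two columns on the right form a sum of two rank-one matrices of norms $C$ and $\omega$.

On the left end part, $\varepsilon_{k+m+1}=o(b_k)$, and then $b_{k+1}=o(\varepsilon_{k+1})$ by (4.7). Up to $o(1)$, the two directions are $\nu$ and $e_{k+1}$, and the normalized derivatives have norms at most $C+\omega$ and $0$. On the right end part, $\varepsilon_{k+1}=o(b_{k+1})$, and the same argument applies with the roles exchanged.

Let $\Delta$ be the diagonal matrix of the column norms of $Y$. We have shown that $Y\Delta^{-1}$ is within $o(1)$ of an orthogonal matrix. Counting also the $r-1$ added columns, we get

$$\|Y'\Delta^{-1}\|_*\le C+(r-1)\gamma+2\omega+o(1).$$

Let $V$ be the matrix of the controls of the $n$ solutions, and set $M=VY^{-1}$. Then $L=(Y'\Delta^{-1})(Y\Delta^{-1})^{-1}$ satisfies the required bound.

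All columns are $O(e^{-\gamma\tau})$. On $[T_k,T_{k+1}]$ their norms are at least $ce^{-\beta qT_{k+1}}\ge ce^{-\beta q^2\tau}$. This gives the estimates of $Y$ and $Y^{-1}$. ∎

With one input there is no plane in which to rotate, and we use a more expensive construction.

**Lemma 4.** Let $r=1$ and let (3.3) hold. Suppose that $\gamma>0$, $q>1$ and

$$C(q-1)>(n-1)q+q^2+\dots+q^n+\gamma(q^n-1).\tag{4.10}$$

Then some continuous feedback gives $\limsup\|L\|_*\le C$ and $Y=O(e^{-\gamma\tau})$.

*Proof.* Note that $C>\max(n-1,\gamma)$. Put $T_k=q^k$ and $b_k=e^{-\gamma T_k}/\cosh C(\tau-T_k)$. Let $p_k=\chi_kb_k$, with cutoffs as above. Choose signs with $s_{k+n}=(-1)^{n-1}s_k$. For each residue class modulo $n$ define a solution by

$$p=\sum_{k\text{ in the class}}s_kp_k,\qquad z=-\int_\tau^\infty Hp'\,d\sigma.$$

These $n$ solutions are $O(e^{-\gamma\tau})$.

For the solution whose class contains $k$, put $a_k=-s_kz(T_{k-1})$. By (3.3) and dominated convergence,

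$$(a_k)_j=e^{-(j+\gamma)T_k}(\alpha_j+o(1)),\qquad \alpha_j=jh_j\int_{-\infty}^\infty\frac{e^{-j\sigma}}{\cosh C\sigma}\,d\sigma\ne0.$$

Since $T_{k+1}-T_k\to\infty$, every minor of consecutive vectors $a_k$ has one dominant term. It pairs the larger row indices with the earlier times.

On $[T_k,T_{k+1}]$, $n-2$ of the solutions rest at $\pm(0,a_{k+l})$, $2\le l\le n-1$. Let $\psi(z)$ be the functional $\det(z,a_{k+2},\dots,a_{k+n-1})$, normalized to have norm $1$ and $\psi(a_{k+1})<0$. The normalizing factor has order $\exp(-\sum_{l=2}^{n-1}(n-l+\gamma)T_{k+l})$. Hence

$$d_1:=|\psi(a_{k+1})|\asymp e^{-(n-1+\gamma)T_{k+1}},\qquad d_0:=|\psi(a_{k+n})|\asymp e^{-T_{k+2}-\dots-T_{k+n}-\gamma T_{k+n}}.$$

The sign of $\psi(a_{k+n})$ is $(-1)^n$ times that of $\psi(a_{k+1})$. So, in the coordinates $(p,\psi(z))$, the two moving solutions are

$$\pm(p_k,\,-d_0+o(b_k)),\qquad \pm(p_{k+1},\,d_1+o(b_{k+1})).$$

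By (4.10), $b_kb_{k+1}=o(d_0d_1)$. Put $\Theta=b_{k+1}d_0+b_kd_1$. Since $\Theta\ge2\sqrt{b_kb_{k+1}d_0d_1}$, we get $b_kb_{k+1}=o(\Theta)$.

Where $\chi_{k+1}\ne1$, we have $d_0=O(b_k)$, and hence $b_{k+1}d_0=o(b_kd_1)$. Where $\chi_k\ne1$, we have $d_1=O(b_{k+1})$, and hence $b_kd_1=o(b_{k+1}d_0)$. The determinant of the two moving solutions is therefore $\pm\Theta(1+o(1))$. So the $n$ solutions are independent and determine a continuous feedback.

This feedback vanishes on the resting solutions, so it has the form $v=\kappa_0p+\kappa_1\psi(z)$. Cramer's rule gives

$$\kappa_0=\frac{p_{k+1}'d_0+p_k'd_1+o(\Theta)}{\Theta(1+o(1))},\qquad \kappa_1=\frac{p_kp_{k+1}'-p_{k+1}p_k'}{\Theta(1+o(1))}.$$

Since $|b_j'|\le Cb_j$, we have $|\kappa_0|\le C+o(1)$ and $\kappa_1=o(1)$. Finally, $H\to0$ gives $\|L\|_*\le C+o(1)$. ∎

## 5. Main theorem proof

Take $\varepsilon$ so small that, for $\|\bar x\|<\varepsilon$, the matrix $B(\bar x)$ has rank $r$ and the vectors $\operatorname{ad}_{f_0}^jf_a(\bar x)$, $j<n$, $a\ge1$, span $R^n$. Any solution of the Problem gives a nominal pair, for which (3.2) holds. So Lemma 2 proves (a).

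For the upper bounds we first need a nominal trajectory from the origin. By (1.3) and the inverse function theorem [2], an open neighborhood of $0$ is reachable at $t=1/2$ by continuous controls with $\|u\|<N/2$ and $u(1/2)=0$. Reduce $\varepsilon$ so that the uncontrolled solution ending at $\bar x$ is in this neighborhood at $t=1/2$.

On $[1/2,1]$ use the zero control if $r=1$, and the control of Lemma 1 if $r\ge2$. For small $s_0$ the solution ending at $\bar x$ is still in that neighborhood at $t=1/2$. We obtain a nominal pair on $[0,1]$ with $x(0)=0$ and $\|u\|<N/2$.

Let $\operatorname{sat}:R^r\to R^r$ be a smooth map with bounded derivative, equal to the identity near $0$, with $\|\operatorname{sat}\|<N/2$. If a continuous $K$ gives $Y\to0$, then

$$u(t,x)=u(t)+\operatorname{sat}\bigl(K(t)(x-x(t))\bigr)\tag{5.1}$$

solves the Problem with $g=\limsup\|L\|_*$. Lemma 4 with $\gamma\to0$ now gives the estimate in (c). For $n=2$, both $\Gamma(1)$ and $\Gamma_2^+$ equal $3+2\sqrt2$.

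Let $r\ge2$ and $C>\Gamma(w)$. Take a minimizing $\rho$ in (1.5) and put $q=C/\rho-1>R(\rho)$. For $\gamma=0$ and $\beta_i=w_i$, the product in (4.6) equals $R(\rho)<q$. It stays below $q$ for small $\gamma>0$ and $\beta_i=w_i+\gamma$. As all $\beta_i$ are increased by a common amount, the product grows continuously to infinity. So (4.6) can be satisfied. Since $\gamma$ and $\eta$ are arbitrarily small, Lemma 3 gives $g_*(\bar x)\le C$. Hence $g_*(\bar x)=\Gamma(w)$.

It remains to transfer the neighboring initial states. Apply Lemma 3 again, now with

$$q=6/5,\qquad \gamma=3(w_m+1),\qquad \beta_i=4(w_m+1),$$

and with $C$ determined by (4.6). We obtain $K_1,L_1,Y_1$, and here $\beta q^2<2\gamma$.

Let $\chi$ be a smooth compactly supported function on $R^n$, equal to $1$ near $0$. Write $\xi=x-x(t)$, and replace the argument of $\operatorname{sat}$ in (5.1) by

$$K_1\xi+\chi\bigl((1-t)^{-2\gamma}\xi\bigr)(K-K_1)\xi.$$

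The derivative along the nominal trajectory is still $K$, and $\|\partial u/\partial x\|\le c/(1-t)$ everywhere.

Put $y=Z\xi$. While $\tau$ is large and $\|y\|\le e^{-\gamma\tau}$, the saturation is inactive. The nonlinear closed loop then satisfies

$$y'=L_1y+O(\|y\|^2+e^{-2\gamma\tau})=L_1y+O(e^{-2\gamma\tau}).$$

Variation of constants gives

$$\|y(\tau)\|\le ce^{-\gamma\tau}\Bigl(\|Y_1(\tau_1)^{-1}y(\tau_1)\|+\int_{\tau_1}^\infty e^{(\beta q^2-2\gamma)\sigma}d\sigma\Bigr).$$

Choose $\tau_1$ large, and then take the initial state close to $0$. By continuous dependence the right-hand side is less than $e^{-\gamma\tau}/2$. So the assumed bound persists for all $\tau\ge\tau_1$, and the solution tends to $\bar x$. The Theorem is proved. ∎

For linear systems the lemmas give a statement about all initial states. For many of them they also give the exact cost of keeping the control bounded.

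**Corollary.** Let the system $\dot x=Ax+Bu$ satisfy (1.3), with $r<n$. Consider continuous feedbacks $u=K(t)x$ under which every solution tends to $0$ as $t\to1$.

1. If $r\ge2$ or $n=2$, the infimum of $\limsup(1-t)\|BK(t)\|_*$ is $\Gamma(w)$.
2. If $\operatorname{rank}(B,AB)=n$ and $u$ must be bounded along each solution, the infimum is $r+2(m+1)^{m+1}/m^m$.

For the double integrator these values are $3+2\sqrt2$ and $9$.

*Proof.* The variational system does not depend on the nominal pair, so (E) holds, and so does (3.3) when $r=1$. The first assertion follows from Lemmas 2–4 with the parameters used above.

For a gain of order $1/(1-t)$, convergence with bounded controls is equivalent to $Y=O(e^{-\tau})$. Lemma 2 gives the lower bound in the second assertion.

If $r=1$, then $n=2$, and Lemma 4 with $\gamma=1$, $q=2$ applies to every $C>9$. If $r\ge2$, take $\gamma=1$, $q>(1+1/m)^m$ and $C=1+2(m+1)q$. At $\beta_i=2$ the product in (4.6) is $(1+1/m)^m<q$. Increase the $\beta_i$, apply Lemma 3, and let $q$ decrease to $(1+1/m)^m$. ∎

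**Remark 2.** The lemmas also apply to a linear system (2.1) with coefficients smooth on $[0,1]$, provided that $\operatorname{rank}G(1)=r$ and the Taylor coefficients of $G(1-s)$ of order less than $n$ span $R^n$. Define $E_j$ by the coefficients of order at most $j$. Then (3.1) holds with a polynomial matrix $P$ whose rows are linearly independent, and the block argument of Lemma 1 gives (E). For $r=1$ we get (3.3).

For small $\bar x$ and independent inputs this covers system (3.5) of [1], even if the original system is not affine in the control. Thus for $2\le r<n$, or $r=1$ and $n=2$, formula (1.5) with these weights is the exact gain constant for the Lemma of [1].

**Remark 3.** Put $|w|=\sum w_i$. We have $R(\rho)\ge e^{|w|/\rho}$, and $R(\rho)\le(1-|w|/\rho)^{-1}$ for $\rho>|w|$. Therefore

$$c_*|w|\le\Gamma(w)\le(3+2\sqrt2)|w|,\qquad c_*=\min_{\sigma>0}\frac{1+e^\sigma}\sigma=3.591\ldots$$

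Taking $q=e^{2/n}$ gives $\Gamma_n^+\le\bigl((e^2+1)/4+o(1)\bigr)n^2$. So for a chain of $n$ integrators the constant lies between $1.79\,n^2$ and $2.10\,n^2$ when $n$ is large.

**Remark 4.** The oscillations of Lemma 1 cannot always be omitted. Consider

$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1,\qquad \dot x_4=x_3+\kappa x_1u_2.$$

For $\kappa=0$ the Theorem gives $g_*=\Gamma(1,2)=14.66\ldots$, and for every $\kappa\ne0$ it gives $g_*=\Gamma(1,1)=9.44\ldots$ An arbitrarily small nonlinearity therefore lowers the constant.

Suppose, however, that the nominal control is $O((1-t)^n)$, as it is in [1]. Then all integrals in Section 3 which contain this control can be put into the remainder. So (3.2) holds with weights $(1,2)$ in suitable orthonormal coordinates, and Lemma 2 gives $g\ge\Gamma(1,2)$ for every $\kappa$.

## 6. Practical example

The interorbital flight of [1] is described by

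$$\dot x_1=x_2,\qquad \dot x_2=-\frac{\mu}{(r_0+x_1)^2}+\frac{(\sqrt{\mu r_0}+x_3)^2}{(r_0+x_1)^3}+a_ru,\qquad \dot x_3=(r_0+x_1)a_\psi u.\tag{6.1}$$

Here $r_0$ is the radius of the reference orbit, $\mu$ is the gravitational parameter, and $a_r,a_\psi$ fix the direction of thrust. We modify the fields far from the origin to satisfy (1.2).

The Kalman determinant equals, up to sign, $\mu a_\psi(a_r^2+4a_\psi^2)/r_0^2$. So (1.3) holds when $a_\psi\ne0$. The weights are $(1,2)$, and

$$\Gamma(1,2)=\min_{\rho>2}\Bigl(\rho+\frac{\rho^3}{(\rho-1)(\rho-2)}\Bigr).$$

The minimum is attained at $\rho\approx3.945$. Taking $q=1.84$ in (c), we obtain for all small targets

$$14.66<g_*(\bar x)<15.83.$$

The gain estimate of [1] for this system is $O((1-t)^{-3})$.

If the direction of thrust can be varied, $a_ru$ and $a_\psi u$ become two independent controls. There is then a single weight, equal to $1$, and $g_*(\bar x)=3+2\sqrt2$.

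## 7. Conclusions

For control-affine systems satisfying (1.2) and (1.3) with at least two inputs or exactly two states, the infimum of the gain constant at a nearby target is given by (1.5). It depends only on the bracket ranks at that target. For one input and $n\ge3$ the exact value remains open.

The results are asymptotic as $t\to1$ and assume an exact model. No claim is made about disturbances or measurement noise.

## References

1. A. N. Kvitko, O. S. Firyulina, A. S. Eremin, Solving boundary value problem for a nonlinear stationary controllable system with synthesizing control, arXiv preprint, February 2017.
2. E. B. Lee, L. Markus, *Foundations of Optimal Control Theory*, Wiley, 1967.
3. Y. Song, Y. Wang, J. Holloway, M. Krstić, Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time, *Automatica* 83 (2017), 243–251.
4. A. Shakouri, On the prescribed-time attractivity and frozen-time eigenvalues of linear time-varying systems, *Automatica* 140 (2022), 110173.
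5. O. F. Abdel Aal, J. Chen, J. Viola, Y. Chen, Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs, arXiv:2610.17484.
6. T. I. Seidman, How violent are fast controls?, *Math. Control Signals Systems* 1 (1988), 89–95.
7. J. S. Muldowney, Compound matrices and ordinary differential equations, *Rocky Mountain J. Math.* 20 (1990), 857–872.
8. E. D. Sontag, Universal nonsingular controls, *Systems Control Lett.* 19 (1992), 221–224.
9. J.-M. Coron, Linearized control systems and applications to smooth stabilization, *SIAM J. Control Optim.* 32 (1994), 358–386.
10. O. Perron, Die Stabilitätsfrage bei Differentialgleichungen, *Math. Z.* 32 (1930), 703–728.
11. R. Baeza-Yates, J. Culberson, G. Rawlins, Searching in the plane, *Inform. and Comput.* 106 (1993), 234–252.
12. M. Goemans, J. Kleinberg, An improved approximation ratio for the minimum latency problem, *Math. Programming* 82 (1998), 111–124.
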